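# The optimal constant term for anytime online learning with feedback graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Problem-dependent regret bounds for bandits with a feedback graph often trade a leading term $(1+\epsilon)c\ln T$ against a constant term that grows as $\epsilon\to0$. We determine the best possible tradeoff for algorithms that do not know the horizon. For every graph and every Bernoulli instance with a unique best arm, the best anytime regret bound is $c\ln T+(\Gamma+o(1))\sqrt{\ln T}$. Here $c$ is the Graves–Lai constant, and $\Gamma$ is given by a variational formula for the Ornstein–Uhlenbeck operator. One algorithm attains this bound on all instances, and no anytime algorithm with an explicit polylogarithmic guarantee lowers $\Gamma$ on any instance. To leading order, the optimal constant term is therefore $\Gamma^2/(4c\epsilon)$. We also characterize the instances on which knowing the horizon lowers the $\sqrt{\ln T}$ term. With four arms, it can do so by an arbitrarily large factor.

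## 1 INTRODUCTION

A learner facing a stochastic multi-armed bandit chooses one of $K$ arms per round and collects a random reward whose mean it does not know. Its regret after $T$ rounds is the expected reward it loses relative to the best arm. A feedback graph supplies additional information: pulling an arm also reveals the rewards of its neighbors.

Problem-dependent regret bounds for this setting have a leading term, proportional to $\ln T$, and a constant term. Hu, Mehta and Pan (2019) stressed that the constant term can be the larger of the two. In their bound for the Thompson Sampling algorithm TS-N, each clique of a clique covering contributes a leading term inflated by $1+\epsilon$. It also contributes a constant term of order $(1+\ln N)/\epsilon^2$, where $N$ is the largest neighborhood size in the clique. TS-N knows neither $\epsilon$ nor $T$, so the bound holds for all horizons and all small $\epsilon$ at once. What is the best bound of this kind that any algorithm can have?

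The best leading coefficient $c$ is known, and is the value of a covering linear program. The constant term is governed by the fluctuations around this program. To rule out arm $i$ by time $T=e^s$, the learner needs a number of observations that grows linearly in $s$ and fluctuates like a Brownian motion. An anytime learner has to meet these moving demands at every $s$, and it cannot take back a pull that later turns out to be unnecessary. We show that the optimal constant term is determined by this control problem.

Our contributions are the following.

1. We define a quantity $\Gamma$ from the graph and the instance. Every anytime algorithm whose regret is bounded by a polynomial in $\ln T$ and the inverse gap has regret at least $c\ln T+(\Gamma-o(1))\sqrt{\ln T}$ for infinitely many $T$ (Theorem 1).

2. We give an anytime algorithm, SURPLUS-N, with regret at most $c\ln T+(\Gamma+o(1))\sqrt{\ln T}$ on every instance (Theorem 2). No uniqueness or nondegeneracy of the linear program is assumed. The two theorems identify the optimal constant term (Corollary 1).

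3. We determine exactly when $\Gamma$ is positive and when it exceeds its counterpart for a known horizon (Theorem 3). We compute it for disjoint cliques, and whenever the dual optimal solutions form a segment. On the two-clique instances of Hu et al., the logarithm of the clique size is unavoidable, and the correct dependence on $\epsilon$ is $1/\epsilon$.

Section 2 sets up the problem and defines $\Gamma$, and Section 3 reviews earlier work. Sections 4 and 5 prove the lower and upper bounds. Section 6 evaluates $\Gamma$, and Section 7 lists open problems. Deferred proofs are in Appendix A.

## 2 STOCHASTIC MULTI-ARMED BANDITS WITH FEEDBACK GRAPHS

There are $K\ge2$ arms with Bernoulli rewards, independent across arms and rounds. In round $t$ the learner pulls an arm $I_t$ and observes the rewards of all arms in $\mathcal N_{I_t}$. The sets $\mathcal N_j\ni j$ are fixed and known, and the graph may be directed. Let $a_j\in\{0,1\}^K$ be the indicator of $\mathcal N_j$. We write $X_{i,1},X_{i,2},\dots$ for the successive observations of arm $i$, called its *stream*, and $\hat\mu_{i,n}$ for the mean of the first $n$.

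An *instance* is a mean vector $\mu\in(0,1)^K$ with a unique largest entry, labeled $1$ in the analysis. The *cost* of pulling $j$ is $\Delta_j=\mu_1-\mu_j$, and the regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta_{I_t}$.

An algorithm is *anytime* if it does not use $T$. It is *regular* if there are $C$ and $p$ such that
$$\mathcal R(T)\le C\Big(\frac{\ln T}{\min_{j\ne1}\Delta_j}\Big)^p\qquad\text{for all instances and all }T\ge2 .$$
UCB-N, UCB-NE and TS-N are regular (Caron et al., 2012; Hu et al., 2019; Lykouris et al., 2020). Elsewhere, constants $C$ and $O(\cdot)$ may depend on the graph and on $\mu$ unless we say otherwise.

**Demands.** Let $d(\cdot,\cdot)$ be the Bernoulli KL divergence. For $i\neq1$ put
$$b_i=\frac1{d(\mu_i,\mu_1)},\qquad \lambda_i=\ln\frac{\mu_1(1-\mu_i)}{\mu_i(1-\mu_1)},\qquad \sigma_i^2=\mu_i(1-\mu_i)\lambda_i^2b_i^3,$$
$$M_i(n)=b_i\lambda_i\sum_{r\le n}(X_{i,r}-\mu_i),\qquad W_i(s)=M_i(\lfloor b_is\rfloor).$$
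Set $b_1=\sigma_1=0$ and $M_1=W_1=0$. The log-likelihood ratio $\Lambda_i(n)$ of $\mu_i$ against $\mu_1$, computed from the first $n$ observations of arm $i$, satisfies $b_i\Lambda_i(n)=n-M_i(n)$. It therefore reaches $s$ after about $b_is+W_i(s)$ observations. The variance of $W_i(s)$ is $\sigma_i^2s+O(1)$.

**The linear program.** Let $Y=\{y\ge0:\ a_j\cdot y\le\Delta_j\text{ for all }j\}$. This is a polytope on which $y_1=0$. The Graves–Lai constant is
$$c=\min\Big\{\Delta\cdot x:\ x\ge0,\ \sum_jx_ja_j\ge b\Big\}=\max_{y\in Y}b\cdot y .$$
Let $Y^*$ be the set of maximizers, and fix $y^\circ$ in its relative interior. Every $y\in Y^*$ vanishes outside $\mathcal I=\{i:y^\circ_i>0\}$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(Y^*-y^\circ)$, and put
$$F(q)=\max_{y\in Y^*}y\cdot q,\qquad F^\circ(q)=F(q)-y^\circ\cdot q .$$
Both functions are sublinear and Lipschitz, and depend only on the coordinates in $\mathcal I$. The function $F$ is nondecreasing, and
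$$F^\circ(q)=F^\circ(\Pi q)\ge0,\qquad \Pi b=0,\qquad \Pi e_1=0 .$$

**The second coefficient.** Let $\mathcal H$ be the set of concave $C^2$ functions $g:\mathbb R^K\to\mathbb R$ that have a bounded, uniformly continuous Hessian and satisfy $\nabla g(z)\in Y^*$ for all $z$. Define
$$\boxed{\ \Gamma=\sup_{g\in\mathcal H}\ \inf_{z\ge0}\ \mathcal Lg(z),\qquad \mathcal Lg(z)=z\cdot\nabla g(z)-\sum_i\sigma_i^2\,\partial_i^2g(z).\ }\tag{1}$$

Throughout, $\xi$ is a standard Gaussian vector, products such as $\sigma\xi$ are coordinatewise, and $|\cdot|$ is the Euclidean norm. For $\rho\in[0,1]$ we write $\tau=\sqrt{1-\rho^2}$ and $P_\rho f(z)=\mathbb Ef(\rho z+\tau\sigma\xi)$.

## 3 RELATED WORK

Mannor and Shamir (2011) introduced feedback graphs. For stochastic rewards, Caron et al. (2012) bounded the regret of UCB-N using clique coverings, with a constant term linear in $K$. Hu et al. (2019) made the constant term logarithmic in the neighborhood sizes and studied its tradeoff with the leading term. Cohen et al. (2016), Lykouris et al. (2020) and Mehta (2023) proved bounds in terms of independent sets. None of these bounds has leading coefficient $c$ in general.

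The lower bound $c\ln T$ is due to Graves and Lai (1997) and, for graphs, to Buccapatnam et al. (2014). Wu et al. (2015), Combes et al. (2017), Degenne et al. (2020) and Atsidakou et al. (2022) match such bounds, exactly or up to a constant factor, under various assumptions. Marinov et al. (2022) and Wagenmaker and Foster (2023) show that lower-order terms can dominate at finite horizons. These works do not identify the optimal second term.

Without side observations, $\Gamma=0$ and finer results are known: the second term has order $-\ln\ln T$ (Honda and Takemura, 2015; Garivier et al., 2019, 2022). Our regularity condition relaxes the "uniformly super-fast convergence" of Garivier et al. (2019).

Several of our ideas come from other areas. Square-root corrections given by Gaussian maxima occur in sequential testing with tied alternatives (Dragalin et al., 2000). Harvey et al. (2020) used a Brownian problem to find the exact anytime minimax regret for two experts. Formula (1) is the dual form of a singular control problem of the type studied by Beneš et al. (1980). Projecting out costless directions, and reviewing a plan periodically while holding a safety stock, are techniques from queueing control (Harrison and Van Mieghem, 1997; Harrison, 1998). We also use the semigroup solution of Stein's equation (Barbour, 1990), a maximum of Bellman iterates (compare Gaubert and Gunawardena, 2004), and the random phase of randomized doubling (Chrobak and Kenyon-Mathieu, 2006).

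## 4 LOWER BOUND

**Theorem 1.** *For every feedback graph, every regular anytime algorithm and every instance,*
$$\limsup_{T\to\infty}\frac{\mathcal R(T)-c\ln T}{\sqrt{\ln T}}\ \ge\ \Gamma .$$

The theorem has no exceptional instances. In particular, it applies to an algorithm tailored to the instance in question, provided that the algorithm is regular.

For real $s$, let $N(s)=\sum_{t\le T}a_{I_t}$ be the vector of observation counts at $T=\lceil e^s\rceil$. The *surplus* of arm $i\in\mathcal I$ is
$$Z_i(s)=b_i\big(\Lambda_i(N_i(s))-s\big)=N_i(s)-b_is-M_i(N_i(s)).$$
Set $Z_i=0$ for $i\notin\mathcal I$.

The count $N_i(s)$ is a bounded stopping time for the filtration generated by stream $i$, with the other streams and the algorithm's randomness included at time zero. For two bounded stopping times $n,n'$ of this filtration, Wald's identities give
$$\mathbb EM_i(n)=0,\qquad \mathbb E\big(M_i(n)-M_i(n')\big)^2\le C\,\mathbb E|n-n'| .\tag{2}$$

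**Lemma 1.** *Suppose that a regular algorithm has $\mathcal R(T)\le c\ln T+O(\sqrt{\ln T})$ on $\mu$. Then $\mathcal R(\lceil e^s\rceil)\ge cs-O(\ln s)$, and for $i\in\mathcal I$,*
$$\mathbb EZ_i(s)^-=O(\ln s),\qquad \mathbb E|Z_i(s)|=O(\sqrt s),\qquad \mathbb E|N_i(s)-b_is|=O(\sqrt s).$$

*Proof of Theorem 1.* We may assume that the limit superior is not $+\infty$, so Lemma 1 applies. Fix $g\in\mathcal H$ and let $\gamma=\inf_{z\ge0}\mathcal Lg(z)$. By concavity,
$$g(\rho z+\tau\sigma\xi)\le g(z+\tau\sigma\xi)-(1-\rho)\,z\cdot\nabla g(z+\tau\sigma\xi).$$
Take expectations and expand around $z$. The Hessian is bounded and uniformly continuous, and $\tau^2/2\sim1-\rho$ as $\rho\to1$. Hence there are numbers $\omega_\rho\to0$ such that
$$g(z)-P_\rho g(z)\ge(1-\rho)\big(\gamma-\omega_\rho(1+|z|)\big)\qquad\text{for all }z\ge0.\tag{3}$$
Since $g-P_\rho g$ is Lipschitz, (3) holds for all $z$ after subtracting $C|z^-|$ from its right side.

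Fix $\rho\in(0,1)$ and let $s\to\infty$. Put $s'=s/\rho^2$, $z=Z(s)/\sqrt s$ and $z'=Z(s')/\sqrt{s'}$. Let $H_i=M_i(N_i(s'))-M_i(N_i(s))$. On the coordinates in $\mathcal I$,
$$z'=\rho z-\frac H{\sqrt{s'}}+\frac{N(s')-N(s)-b(s'-s)}{\sqrt{s'}} .$$
Every $y\in Y^*$ has $y\cdot a_j\le\Delta_j$ and $y\cdot b=c$. The mean value theorem therefore gives, on every sample path,
$$g(z')-g\Big(\rho z-\frac H{\sqrt{s'}}\Big)\le\frac1{\sqrt{s'}}\Big(\sum_{\lceil e^s\rceil<t\le\lceil e^{s'}\rceil}\Delta_{I_t}-c(s'-s)\Big).\tag{4}$$

Let $H_i'=M_i\big(N_i(s)+\lfloor b_i(s'-s)\rfloor\big)-M_i(N_i(s))$. By (2) and Lemma 1, $\mathbb E|H_i-H_i'|=O(s^{1/4})$ for $i\in\mathcal I$. The vector $H'$ uses only stream entries not yet observed at time $\lceil e^s\rceil$, so it is independent of $z$. By the central limit theorem and the boundedness of second moments, $-H'/\sqrt{s'}$ converges to $\tau\sigma\xi$ in the Wasserstein-1 distance. Thus
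$$\mathbb Eg(\rho z-H/\sqrt{s'})=\mathbb EP_\rho g(z)+o(1).$$

Write $e(s)=(\mathcal R(\lceil e^s\rceil)-cs)/\sqrt s$. Combining (3), (4) and Lemma 1,
$$e(s')-\rho\,e(s)\ge\mathbb Eg(z')-\mathbb Eg(z)+(1-\rho)(\gamma-C\omega_\rho)-o(1),$$
with $C$ independent of $\rho$. Average this inequality over $s=\rho^{-2},\rho^{-4},\dots,\rho^{-2n}$. Both $e(s)$ and $\mathbb Eg(z)$ are bounded, so letting $n\to\infty$ gives $\limsup_se(s)\ge\gamma-C\omega_\rho$. Finally, let $\rho\to1$ and take the supremum over $g$. ∎

## 5 SURPLUS-N

### 5.1 ALGORITHM

SURPLUS-N steers the normalized surplus along a stationary Markov chain. A *stationary coupling* on $[0,L]^K$ is a law of a triple $(z,\xi,z')$ in which $z,z'\in[0,L]^K$ have the same distribution and $\xi$ is a standard Gaussian vector independent of $z$. Its *cost* is $\mathbb EF(z'-\rho z-\tau\sigma\xi)$. Informally, rescaling and noise move the surplus from $z$ to $\rho z+\tau\sigma\xi$, and the learner pays to move it to $z'$. The stationary couplings form a weakly compact set on which the cost is continuous, so a cheapest one exists.

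The algorithm plays *ordinary rounds* $t=1,2,\dots$. Between them, a *planner* inserts additional pulls according to the clock $s=\ln t$.

**Schedule.** Draw $U$ uniformly from $[0,1]$ and let $S_k=\exp((k+U)^2)$ for $k\ge1$. Cycle $k$ is the clock interval $[S_k,S_{k+1})$. Cut it into $\lceil e^k\rceil$ blocks with endpoints in geometric progression. The endpoints of all blocks are the checkpoints $s_0<s_1<\cdots$. The parameters in cycle $k$ are
$$\rho=\sqrt{s_n/s_{n+1}},\qquad L=\sqrt k,\qquad m=e^{-k/4},\qquad\eta=e^{-k},\qquad\theta=S_k^{-1/5}.$$
In this cycle, $\ln s\asymp k^2$, $1-\rho\asymp\tau^2\asymp ke^{-k}$, and $s_{n+1}\le6s_n$.

**Design step.** At the start of cycle $k$, let $\tilde\mu$ be the vector of means of the first $\lceil\sqrt{S_k}\rceil$ observations of each arm. If $\tilde\mu$ is not an instance, replace it by an arbitrary fixed instance. Let $\ell$ be its best arm, and compute $\tilde\Delta,\tilde b,\tilde\sigma,\tilde c$ from it. Let $\tilde F$ be the support function of
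$$\tilde Y=\{y\ge0:\ a_j\cdot y\le\tilde\Delta_j+\theta\text{ for all }j,\ \ \tilde b\cdot y\ge\tilde c-\theta\}.$$
Among $a_1,\dots,a_K,e_1,\dots,e_K$, select the vectors whose inner product with $y$ varies by at most $\sqrt\theta$ over $\tilde Y$. Let $\tilde\Pi$ project onto their orthogonal complement.

Put $\bar\sigma_i=(\tilde\sigma_i^2+\eta^2)^{1/2}$. Choose a stationary coupling on $[0,L]^K$ that minimizes $\mathbb E\tilde F(z'-\rho z-\tau\bar\sigma\xi)$. Let $\pi$ be the law of $z$, and let $\mathcal K(\cdot\mid w)$ be the conditional law of $z'$ given $\tilde\Pi(\rho z+\tau\bar\sigma\xi)=w$.

---

**Algorithm 1** SURPLUS-N

*Planner.* At clock $s_0$, pull every arm $\lceil s_0\rceil$ times and set $Q_0=s_0\mathbf 1$. At each checkpoint $s_n$:

1. If $s_n$ opens a cycle, run the design step.
2. Pull $\ell$ until it has been observed at least $s_{n+1}^3$ times.
3. Estimate each $\mu_i$, $i\ne\ell$, from its first $\lceil Q_{n,i}\rceil$ observations, and $\mu_\ell$ from its first $\lceil s_n^3\rceil$. If the result is not an instance with best arm $\ell$, use $\tilde\mu$. Compute its demand vector $\hat b$ and set $D_n=s_n\hat b$.
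4. If $s_n$ opens a cycle, draw $z_n\sim\pi$. Otherwise draw a fresh standard Gaussian vector $G_n$, and then draw $z_n\sim\mathcal K(\cdot\mid w_n)$, where
$$w_n=\tilde\Pi\Big(\rho z_{n-1}-\frac{D_n-D_{n-1}}{\sqrt{s_n}}+\tau\eta G_n\Big).$$
5. Set $Q_{n+1}=D_n+\big(\frac{s_{n+1}}{s_n}-1\big)(I-\tilde\Pi)D_n+\sqrt{s_n}\,(z_n+m\mathbf 1)$, with each coordinate clipped to $[\sqrt{s_{n+1}},\,s_{n+1}^2]$.
6. Let $x_n$ minimize $\tilde\Delta\cdot x$ subject to $x\ge0$ and $\sum_jx_ja_j\ge Q_{n+1}-Q_n$. Choose a minimizer with entries at most $s_{n+1}^2$. By clock $s\in[s_n,s_{n+1}]$, make $\lceil x_{n,j}(s-s_n)/(s_{n+1}-s_n)\rceil$ pulls of each arm $j$ for this block.

*Ordinary round $t$.* First advance the planner to clock $s=\ln t$. Let $Q(s)$ be the linear interpolation of the $Q_n$. Put $n_i=\lceil Q_i(s)\rceil$ and $u=\hat\mu_{\ell,\lceil s^3\rceil}-1/s$. Pull $\ell$ if $s\ge s_0$ and
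$$\hat\mu_{i,n_i}<u\quad\text{and}\quad n_i\,d(\hat\mu_{i,n_i},u)\ge s+4\ln s\qquad\text{for all }i\ne\ell.\tag{5}$$
Otherwise play one round of a private copy of UCB1, which sees only the rewards of its own pulls.

---

By step 6, arm $i$ has at least $Q_i(s)$ observations at clock $s$. All the estimates used are therefore available.

### 5.2 REGRET ANALYSIS

**Theorem 2.** *For every feedback graph, SURPLUS-N is anytime and regular. On every instance,*
$$\mathcal R(T)\le c\ln T+\Gamma\sqrt{\ln T}+O\Big(\frac{\sqrt{\ln T}}{(\ln\ln T)^{1/4}}\Big).$$

For a given algorithm and instance, let $C_\epsilon=\sup_{T\ge1}\{\mathcal R(T)-(1+\epsilon)c\ln T\}$. This is the smallest constant term that can accompany the leading term $(1+\epsilon)c\ln T$.

**Corollary 1.** *Suppose $c>0$. Every regular anytime algorithm satisfies*
$$\limsup_{\epsilon\to0}\ \epsilon\,C_\epsilon\ \ge\ \frac{\Gamma^2}{4c},$$
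*and SURPLUS-N attains equality.*

*Proof.* For $\gamma>0$, the maximum of $\gamma\sqrt s-\epsilon cs$ over $s$ is $\gamma^2/(4c\epsilon)$, and it is attained when $\epsilon=\gamma/(2c\sqrt s)$. For the upper bound, apply this with any $\gamma>\Gamma$ and Theorem 2. For the lower bound, apply it with any $\gamma\in(0,\Gamma)$ at the horizons given by Theorem 1. If $\Gamma=0$, use $C_\epsilon\ge0$. ∎

The main step in proving Theorem 2 is to show that some stationary coupling costs no more than (1) predicts. We first turn discrete-time potentials into members of $\mathcal H$.

**Lemma 2.** *Let $f$ be concave, with $f(w')-f(w)\le F(w'-w)$ for all $w,w'$. For every $\rho\in[0,1)$ there is $g\in\mathcal H$ with $\mathcal Lg=(f-P_\rho f)/(1-\rho)$.*

**Lemma 3.** *There is $C$ such that, for all $\rho\in(0,1)$ and $L\ge C$, some stationary coupling on $[0,L]^K$ has cost at most $(1-\rho)(\Gamma+C/L)$.*

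*Proof.* Assume $\mathcal I\ne\emptyset$, since otherwise $F=0$. We use $0\le\Gamma<\infty$, which is proved in Theorem 3(a) without this lemma. For continuous $v$ on $B=[0,L]^K$, define
$$\mathcal Bv(z)=\mathbb E\min_{z'\in B}\{F(z'-\rho z-\tau\sigma\xi)+v(z')\}.$$
The operator $\mathcal B$ is monotone, commutes with adding constants, and preserves convexity and continuity. Let $v_n=\mathcal B^n0$ and $\gamma_n=\min_Bv_n/n$.

Dynamic programming gives a process $z_0,\dots,z_n$, driven by Gaussians $\xi_r$ independent of $z_{r-1}$, with total expected cost $n\gamma_n$. For $r$ uniform on $\{1,\dots,n\}$, the triple $(z_{r-1},\xi_r,z_r)$ has cost $\gamma_n$. Its first two entries are independent, and its outer marginals differ by at most $1/n$ in total variation. Every weak limit point as $n\to\infty$ is therefore a stationary coupling. It remains to bound $\gamma=\gamma_n$ for each $n$, and we may assume $\gamma>0$.

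The function $v=\max_{0\le r<n}(v_r-r\gamma)$ is convex. Since $v_n-n\gamma\ge0=v_0$,
$$\mathcal Bv\ge\gamma+\max_{1\le r\le n}(v_r-r\gamma)\ge\gamma+v .$$
Put $f(w)=-\min_{z'\in B}\{F(z'-w)+v(z')\}$. This function satisfies the hypotheses of Lemma 2.

On $B$ we have $f\ge-v$ and $P_\rho f=-\mathcal Bv$, so $f-P_\rho f\ge\gamma$. Only the coordinates in $\mathcal I$ matter, so this holds for all $z\ge0$ with $\max_{i\in\mathcal I}z_i\le L$. For every $z\ge0$, Jensen's inequality gives
$$P_\rho f(z)\le f(\rho z)\le f(z)+F(-(1-\rho)z)\le f(z).$$

Let $\gamma'=\gamma/(1-\rho)$ and $y_{\min}=\min_{i\in\mathcal I}y_i^\circ$. The function $g$ from Lemma 2 has $\mathcal Lg\ge0$ on the orthant, and $\mathcal Lg(z)\ge\gamma'$ there unless $y^\circ\cdot z\ge y_{\min}L$. Set $\alpha=\gamma'/(y_{\min}L)$. The function $z\mapsto(g(z)+\alpha\,y^\circ\cdot z)/(1+\alpha)$ belongs to $\mathcal H$, and it shows that $\Gamma\ge\gamma'/(1+\alpha)$. For $L\ge2\Gamma/y_{\min}$, this rearranges to $\gamma'\le\Gamma+2\Gamma^2/(y_{\min}L)$. ∎

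The remaining lemmas show that the algorithm realizes such a coupling without knowing $\mu$.

**Lemma 4.** *There are $\delta,C>0$ with the following properties.*

*(a) Suppose $\tilde\Delta\ge0$, $|\tilde\Delta-\Delta|\le\delta$, and $|q/t-b|\le\delta$ for some $t>0$. Then every minimizer of $\tilde\Delta\cdot x$ subject to $x\ge0$ and $\sum_jx_ja_j\ge q$ has $\Delta\cdot x=F(q)$.*

*(b) If $\theta\le\delta$ and $|\tilde\mu-\mu|\le\delta\theta$, then $\ell=1$, $\tilde\Pi=\Pi$, and $|\tilde F(q)-F(q)|\le C\theta|q|$ for all $q$.*

For an integer $S\ge2$, let $\mathcal G(S)$ be the event that
$$\Big|\sum_{n<r\le n'}(X_{i,r}-\mu_i)\Big|\le\sqrt{n'-n}\,\ln S\qquad\text{for all }i\text{ and all }0\le n<n'\le S^4 .$$
By Hoeffding's inequality, $\mathcal G(S)$ fails with probability at most $2KS^8e^{-2\ln^2S}$. Fix a sufficiently large constant $S^\circ$, depending on the graph and $\mu$. Let $S^*$ be the least integer at least $S^\circ$ such that $\mathcal G(S)$ holds for all $S\ge S^*$. All moments of $S^*$ are finite. Call cycle $k\ge2$ *good* if $S_{k-1}\ge S^*$.

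**Lemma 5.** *Let $[s_n,s_{n+1}]$ be a block of a good cycle, and let $s$ lie in it.*

*(a) We have $|\tilde\mu-\mu|\le\delta\theta$. For $r\in\{n-1,n\}$, with $m_r$ the value of $m$ used at $s_r$,*
$$D_r=bs_r+W(s_r)+O(s^{0.3}),\qquad \Pi Q_{r+1}=\Pi\big(D_r+\sqrt{s_r}(z_r+m_r\mathbf 1)\big).$$

*(b) For $i\neq1$, we have $Q_i(s)=b_is+W_i(s)+\sqrt s\,(\bar z_i+\zeta_i)$ with $m/2\le\zeta_i\le3m$. Here $\bar z$ is a convex combination of $z_{n-1}$ and $z_n$ whose weights depend only on $s$ and $U$.*

*(c) Every ordinary round in the block pulls arm $1$. Moreover, $\Delta\cdot x_n=F(Q_{n+1}-Q_n)$ and $F^\circ(Q_{n+1}-Q_n)\le CL\sqrt{s_n}$.*

**Lemma 6.** *Condition on $U$. For each cycle $k$ there are $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k\le\Gamma+C/\sqrt k$ such that every checkpoint $s_n$ of the cycle satisfies*
$$\mathbb E[\,y^\circ\cdot z_n;\ k\text{ good}\,]\le\alpha_k,$$
*and every checkpoint except the first satisfies*
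$$\mathbb E[\,F^\circ(Q_{n+1}-Q_n);\ k\text{ good}\,]\le(1-\rho)\sqrt{s_n}\,\beta_k .$$

*Proof of Theorem 2.* Let $s=\ln T$. Costs are nonnegative, so it suffices to bound the cost of $T$ ordinary rounds together with that of the planner up to clock $s$.

*Regularity.* In this step, constants depend only on $K$. There are $O(e^{\sqrt{\ln s}})$ blocks up to clock $s$, so the planner makes $O(s^3)$ pulls.

Suppose that (5) holds in ordinary round $t$ with $\ell\ne1$. One possibility is $u>\mu_\ell$, which has probability at most $Kt^{-2}$ by Hoeffding's inequality. Otherwise, some $n\le C\ln^2t$ has $\hat\mu_{1,n}<\mu_1$ and $n\,d(\hat\mu_{1,n},\mu_1)\ge\ln t+4\ln\ln t$. By the Chernoff bound, this has probability at most $C/(t\ln^2t)$. The expected number of such rounds over all time is therefore $O(1)$.

Simultaneously for all $r$, the first $r$ rounds of UCB1 cost at most $\sum_{j\ne1}(8\ln r/\Delta_j+1)+\Xi$. Here $\Xi$ counts failures of its confidence bounds, and $\mathbb E\Xi\le K\pi^2/3$ (Auer et al., 2002, proof of Theorem 1). Hence
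$$\mathcal R(T)\le C\ln^3T+\sum_{j\ne1}\frac{8\ln T}{\Delta_j},$$
and the algorithm is regular.

*Before the first good cycle.* The first good cycle starts at a clock value at most $C(S^*)^2$, and all later cycles are good. By the bounds just given and the finite moments of $S^*$, the expected cost incurred before it is $O(1)$.

*Good cycles.* Condition on $U$. Let $s$ lie in block $n$, which belongs to cycle $k$. In good cycles, only step 6 incurs a cost. Use Lemma 5(c), write $F(q)=y^\circ\cdot q+F^\circ(q)$, and telescope the linear part. If cycle $k$ is good, the total cost of the good cycles up to clock $s$ is at most
$$y^\circ\cdot Q(s)+\sum_{r\le n,\ r\text{ in a good cycle}}F^\circ(Q_{r+1}-Q_r)+O(e^{\sqrt{\ln s}}).\tag{6}$$
The last term accounts for rounding. If cycle $k$ is not good, this cost is zero.

Since $\mathbb EW(s)=0$ and $|W(s)|\le Cs$, we have $\mathbb E[y^\circ\cdot W(s);\,k\text{ good}]=O(1)$. By Lemmas 5(b) and 6, the first term of (6) contributes at most
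$$cs+\sqrt s\,(\alpha_k+Cm)+C\sqrt{kS_k}.$$
The last summand covers the case in which $s_n$ opens the cycle.

In the sum in (6), the blocks of cycle $k$ other than the first contribute at most $\beta_k\sqrt s$, because $(1-\rho)\sum_{j\ge0}\rho^j=1$. In the same way, the blocks of an earlier cycle $j$ other than the first contribute at most $C\sqrt{S_{j+1}}$. The first block of a cycle $j\le k$ contributes at most $C\sqrt{jS_j}$, by Lemma 5(c). The $S_j$ grow faster than geometrically, so the conditional regret is at most
$$cs+\Big(\Gamma+\frac C{\sqrt k}\Big)\sqrt s+C\sqrt{kS_k}+O(e^{\sqrt{\ln s}}).$$

It remains to average over $U$. The variable $\phi=\sqrt{\ln s}-k-U$ is uniform on $[0,1)$, and $\ln S_k\le\ln s-\phi\sqrt{\ln s}$. Therefore $\mathbb E\sqrt{S_k}\le2\sqrt{s/\ln s}$. Since $k\asymp\sqrt{\ln s}$, the theorem follows. ∎

## 6 THE PRICE OF AN UNKNOWN HORIZON

Let $Y^+=\operatorname{aff}(Y^*)\cap\mathbb R_+^K$. This is a polytope containing $Y^*$, because its points vanish outside $\mathcal I$ and satisfy $b\cdot y=c$. Let $F^+$ be its support function, and put
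$$V=\mathbb EF(\sigma\xi),\qquad V^+=\mathbb EF^+(\sigma\xi).$$
The first quantity is our benchmark.

**Proposition 1.** *Among regular algorithms that may use $T$, the least value of $\limsup_T(\mathcal R(T)-c\ln T)/\sqrt{\ln T}$ is $V$.*

**Theorem 3.** *For every graph and instance, the following hold.*

*(a) $V\le\Gamma\le V^+$. In particular, $\Gamma>0$ if and only if $Y^*$ has more than one point.*

*(b) $\Gamma=V$ if and only if $Y^*=Y^+$.*

*(c) Suppose $Y^*$ is the segment with endpoints $y^\circ\pm v$, where $v\neq0$. Let*
$$\kappa_+=\min_{v_i>0}\frac{y_i^\circ}{v_i}-1,\qquad\kappa_-=\min_{v_i<0}\frac{y_i^\circ}{|v_i|}-1 .$$
*Then $V=|\sigma v|\sqrt{2/\pi}$ and $\Gamma=|\sigma v|\,\gamma$, where $\gamma$ is the unique solution of*
$$\mathbb E\big(\gamma-\kappa_+\xi_1^+-\kappa_-\xi_1^-\big)^+=\sqrt{2/\pi}.\tag{7}$$

We have $Y^*\ne Y^+$ exactly when the constraint of some arm cuts $Y^+$. By complementary slackness, no optimal solution of the primal program pulls such an arm. Informally, the arm is useful only for repairing a random imbalance between demands. A learner that knows $T$ makes this repair once, at the end. An anytime learner may make it and then see the imbalance reverse.

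**Disjoint cliques.** For each clique $C$ not containing arm 1, suppose that $n_C$ arms share the best mean in $C$, with parameters $\Delta_C$ and $\sigma_C$. Then $Y^*$ is a product of simplices and equals $Y^+$, so
$$\Gamma=\sum_C\Delta_C\,\sigma_C\,\mathbb E\max_{i\le n_C}\xi_i .$$
Take two cliques of size $n$ in which all suboptimal arms have the same mean, as in the experiments of Hu et al. With $\Delta,\sigma,b$ denoting the common values,
$$\frac{\Gamma^2}{4c}=\frac{\Delta\sigma^2}{4b}\Big(\mathbb E\max_{i\le n}\xi_i\Big)^2\sim\frac{\Delta\sigma^2}{2b}\ln n\qquad(n\to\infty).$$
As $\epsilon\to0$, the optimal constant term thus has order $(\ln n)/\epsilon$, compared with their bound of order $(\ln n)/\epsilon^2$.

**A path with equal gaps.** Let the best arm be isolated, and let six arms with gap $\Delta$ form a path. On $Y^*$, the first three and the last three path coordinates each sum to $\Delta$. No other constraint on the path is tight at $\Delta(0.8,0.1,0.1,0.1,0.1,0.8)\in Y^*$. Hence $\Delta(0,0,1,1,0,0)$ lies in $Y^+$. It does not lie in $Y$, so $\Gamma>V$.

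**An unbounded ratio with four arms.** Let arm 1 be isolated, and join arm 4 to arms 2 and 3. Suppose $\Delta_2=\Delta_3=\Delta<\mu_1/2$ and $\Delta<\Delta_4<2\Delta$. Since $b_4<b_2=b_3$,
$$Y^*=\{y:\ y_1=y_4=0,\ \ y_2+y_3=\Delta_4,\ \ y_2,y_3\le\Delta\}.$$
Here $\kappa_\pm=\kappa=2(\Delta_4-\Delta)/(2\Delta-\Delta_4)$. The left side of (7) is at most $\gamma^2/(\kappa\sqrt{2\pi})$. Therefore $\Gamma/V\ge\sqrt{\pi\kappa}$, which tends to infinity as $\Delta_4\to2\Delta$.

## 7 CONCLUSION AND OPEN PROBLEMS

We have determined the optimal $\sqrt{\ln T}$ coefficient of anytime regret for every feedback graph and every Bernoulli instance. This gives the optimal tradeoff between the leading and constant terms to order $1/\epsilon$, and shows exactly when knowing the horizon helps at this order.

The coefficient is positive only when the dual program has a tie. Ties are exceptional, but they also constrain bounds stated for other instances. Both $\mathcal R(T)$ and $c$ are continuous in $\mu$. A bound that holds on a dense set of instances, with a constant term continuous in $\mu$, therefore holds at the ties and is subject to Corollary 1.

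Three questions remain open. First, SURPLUS-N is an asymptotic construction: its design step is expensive, and its remainder decays slowly and is not uniform in $\mu$. Can a practical algorithm attain $\Gamma$? Second, what is the optimal anytime coefficient when the guarantee must be locally uniform in $\mu$? Third, we used independence across arms, and we do not know the correct form of (1) for correlated rewards.

## A Deferred proofs

### A.1 Proof of Lemma 1

Fix $i\in\mathcal I$ and a large $s$, and write $T=\lceil e^s\rceil$ and $N_i=N_i(s)$. Let $\mu'$ be $\mu$ with $\mu_i$ replaced by $\mu_1+1/s$, and let $A=\{N_i\le2b_is\}$. Under $\mu'$, the cost incurred on $A$ is at least $(T-2b_is)/s$. Regularity therefore gives $\mathbb P_{\mu'}(A)\le Cs^{2p+1}e^{-s}$.

On $A$, the log-likelihood ratio of $\mu$ against $\mu'$ differs from $\Lambda_i(N_i)$ by $O(N_i/s)=O(1)$. A change of measure gives
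$$\mathbb E\big[e^{s-\Lambda_i(N_i)};A\big]\le Cs^{2p+1}.$$
By Jensen's inequality, $\mathbb E[(s-\Lambda_i(N_i))^+;A]\le\ln(1+Cs^{2p+1})$.

Outside $A$, we have $s-\Lambda_i(N_i)\le\sup_n\{n/(2b_i)-\Lambda_i(n)\}$. This is the maximum of a random walk with bounded steps and negative drift, so it is integrable. Hence $\mathbb EZ_i^-=O(\ln s)$.

By (2), $\mathcal R(T)\ge y^\circ\cdot\mathbb EN(s)=cs+y^\circ\cdot\mathbb EZ(s)$. This proves the lower bound on $\mathcal R(T)$. Together with the assumed upper bound and $y^\circ_i>0$, it also gives $\mathbb E|Z_i|=O(\sqrt s)$. Then $\mathbb EN_i=O(s)$, so (2) gives $\mathbb E|M_i(N_i)|=O(\sqrt s)$. The last claim follows from the definition of $Z_i$. ∎

### A.2 Proof of Lemma 2

The function $f$ is Lipschitz and depends only on the coordinates in $\mathcal I$, where $\sigma_i>0$. Wherever it is differentiable, $\nabla f\cdot q\le F(q)$ for all $q$, so $\nabla f\in Y^*$. Define the concave function
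$$g(z)=\frac1{1-\rho}\int_\rho^1\big(P_rf(z)-P_rf(0)\big)\frac{dr}r .$$
Since $\nabla P_rf=rP_r\nabla f$, the gradient of $g$ is an average of points of $Y^*$.

By Gaussian integration by parts, the second derivatives of $P_rf$ are bounded by $Cr^2(1-r^2)^{-1/2}$, and the third derivatives by $Cr^3(1-r^2)^{-1}$. The Hessian of $g$ is therefore bounded and is a uniform limit of Lipschitz functions. So $g\in\mathcal H$.

Finally, the Ornstein–Uhlenbeck equation $\mathcal LP_rf=r\,\partial_rP_rf$ gives $(1-\rho)\mathcal Lg=f-P_\rho f$. ∎

### A.3 Proof of Lemma 4

(a) A feasible $x$ is optimal for a cost vector exactly when that vector lies in the cone generated by the normals of the constraints active at $x$. As $x$ and $q$ vary, only finitely many such closed cones occur. Take $\delta$ smaller than the distance from $\Delta$ to each of them that does not contain $\Delta$. Then optimality for $\tilde\Delta$ implies optimality for $\Delta$, and duality gives $\Delta\cdot x=\max_{y\in Y}y\cdot q$.

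Each of the finitely many vertices of $Y$ outside $Y^*$ has $y\cdot b<c$. For small $\delta$, the maximum is therefore attained in $Y^*$.

(b) The quantities $\Delta$, $b$ and $c$ are locally Lipschitz in $\mu$. For $c$, this holds because $Y$ is bounded and the primal program can be restricted to $[0,\max_ib_i]^K$. For small $\delta$, we thus have $\ell=1$ and $Y^*\subseteq\tilde Y$.

Each point of $\tilde Y$ violates the inequalities defining $Y^*$ by $O(\theta)$. Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $\tilde Y$ lies within $C\theta$ of $Y^*$, which proves the claim about $\tilde F$.

For small $\theta$, the selected vectors are then exactly those $a_j$ and $e_i$ whose inner product with $y$ is constant on $Y^*$. All of them are orthogonal to $Y^*-y^\circ$. They include the normals of the constraints that are tight throughout $Y^*$, and these constraints define the affine hull of that face. Hence $\tilde\Pi=\Pi$. ∎

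### A.4 Proof of Lemma 5

We start with an expansion. Suppose that $\mathcal G(\lceil s\rceil)$ holds, $i\ne1$, $|u-\mu_1|\le2/s$, and $|n-b_is|\le h$ with $1\le h\le b_is/2$. The derivative of $1/d(\cdot,\mu_1)$ at $\mu_i$ is $b_i^2\lambda_i$. For large $s$, Taylor's theorem gives
$$\frac s{d(\hat\mu_{i,n},u)}=b_is+\frac{b_is}nM_i(n)+O(\ln^2s)=b_is+W_i(s)+O(\sqrt h\ln s+\ln^2s).\tag{8}$$

(a) Consider the cycles with $S_k\ge S^*$. In each of them, $|\tilde\mu-\mu|\le CS_k^{-1/4}\ln S_k\le\delta\theta$, so $\ell=1$ and $\tilde\Pi=\Pi$. Since $\Pi b=0$, step 5 reads, before clipping,
$$Q_{r+1}-bs_{r+1}=\Big(I+\big(\tfrac{s_{r+1}}{s_r}-1\big)(I-\Pi)\Big)(D_r-bs_r)+\sqrt{s_r}(z_r+m_r\mathbf 1).\tag{9}$$

At every checkpoint of these cycles, $Q_{r,i}\ge\sqrt{s_r}$ gives $D_r=bs_r+O(s_r^{3/4}\ln s_r)$. By (9), $Q_{r+1,i}\ge b_is_{r+1}/2$. From the second checkpoint on, we therefore have $D_r=bs_r+O(\sqrt{s_r}\ln s_r)$. From the third on,
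$$Q_r=bs_r+O(\sqrt{s_r}\ln s_r),\tag{10}$$
and clipping can affect only coordinate 1, which $\Pi$ ignores.

Every cycle has at least three blocks. Thus (10) holds throughout the good cycles and at the checkpoint preceding them. Part (a) now follows from (8) and step 5.

(b) By (9), for $r\in\{n-1,n\}$ and $i\ne1$,
$$Q_{r+1,i}=b_is_{r+1}+W_i(s_r)+\sqrt{s_r}(z_{r,i}+m_r)+O(s^{0.3}+\tau^2\sqrt s\ln s).$$
Also $|W(s)-W(s_r)|=O(\tau\sqrt s\ln s)$, $\sqrt{s_r/s}=1-O(\tau^2)$, and $m\le m_r\le2m$. Each of $\tau\ln s$, $\tau^2L$ and $s^{-0.2}$ is $o(m)$. Interpolating between $Q_n$ and $Q_{n+1}$ proves (b).

(c) By (8) and (b),
$$\frac{s+4\ln s}{d(\hat\mu_{i,n_i},u)}=b_is+W_i(s)+O(s^{0.3})\le Q_i(s),$$
and $\hat\mu_{i,n_i}<u$. So (5) holds.

By (10), $(Q_{n+1}-Q_n)/(s_{n+1}-s_n)=b+O(\ln s/(\tau^2\sqrt s))=b+o(1)$, so Lemma 4(a) applies. Finally, (a) gives $|\Pi(Q_{n+1}-Q_n)|\le C\sqrt{s_n}(\tau\ln s+L)\le CL\sqrt{s_n}$. ∎

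### A.5 Proof of Lemma 6

Only large $k$ can be good. Condition on the observations used in the design step of cycle $k$. We may assume $|\tilde\mu-\mu|\le\delta\theta$, since otherwise the cycle is not good. We prove the bounds conditionally, and the lemma follows by averaging.

*The designed coupling is cheap.* For the coupling chosen by the algorithm, put
$$\alpha=\mathbb E\,y^\circ\cdot z,\qquad\beta=\frac{\mathbb EF^\circ(z'-\rho z-\tau\bar\sigma\xi)}{1-\rho}.$$
Both are nonnegative. By stationarity, $(1-\rho)(\alpha+\beta)=\mathbb EF(z'-\rho z-\tau\bar\sigma\xi)$. Exchanging $F$ with $\tilde F$, or $\sigma$ with $\bar\sigma$, changes the cost of any coupling by $O(\theta L+\tau\eta)=o((1-\rho)m)$. Comparison with the coupling of Lemma 3 therefore gives $\alpha+\beta\le\Gamma+C/\sqrt k$.

*An ideal chain.* The increments $W(s_n)-W(s_{n-1})$ within the cycle are independent of each other. They are also independent of the design, because $\lfloor b_iS_k\rfloor\ge\lceil\sqrt{S_k}\rceil$ for $i\ne1$.

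A sum of i.i.d. centered variables $X$ is within Wasserstein-1 distance $\mathbb E|X|^3/\mathbb EX^2$ of the centered Gaussian with the same variance (Goldstein, 2010). We can thus construct i.i.d. standard Gaussian vectors $\xi_n$, using the increments and auxiliary randomness, such that
$$\mathbb E\big|W(s_n)-W(s_{n-1})+\tau\sqrt{s_n}\,\sigma\xi_n\big|\le C .$$

Start a chain $z^*$ at the same point as $z$, and continue it by
$$w_n^*=\Pi(\rho z_{n-1}^*+\tau\tilde\sigma\xi_n+\tau\eta G_n^*),\qquad z_n^*\sim\mathcal K(\cdot\mid w_n^*),$$
with fresh standard Gaussian vectors $G_n^*$. By induction, $z_n^*\sim\pi$, and $(w_n^*,z_n^*)$ has the designed law of $(\Pi(\rho z+\tau\bar\sigma\xi),z')$. Hence
$$\mathbb E\,y^\circ\cdot z_n^*=\alpha,\qquad\mathbb EF^\circ(z_n^*-w_n^*)=(1-\rho)\beta .$$

*Coupling the chains.* Condition further on the streams and the $\xi_n$, and suppose that the cycle is good. While the chains agree, Lemma 5(a) shows that the conditional means of $w_n$ and $w_n^*$ differ by at most
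$$\delta_n=Cs_n^{-1/5}+\Big|\frac{W(s_n)-W(s_{n-1})}{\sqrt{s_n}}+\tau\sigma\xi_n\Big|+|(\tilde\sigma-\sigma)\xi_n|,\qquad\text{where }\mathbb E\delta_n\le C\theta .$$
Both vectors are Gaussian on the range of $\Pi$, with covariance $\tau^2\eta^2\Pi$. Their total variation distance is therefore at most $\delta_n/(\tau\eta)$.

Couple them maximally at each step, and take $z_n=z_n^*$ whenever $w_n=w_n^*$. The probability that the cycle is good and the chains ever disagree is at most
$$\frac{C\lceil e^k\rceil\theta}{\tau\eta}\le Ce^{3k-k^2/5}.$$

When the cycle is good and the chains agree, Lemma 5(a) gives
$$\frac{\Pi(Q_{n+1}-Q_n)}{\sqrt{s_n}}=\Pi z_n^*-w_n^*+\tau\eta\,\Pi G_n+(1-\rho)m\,\Pi\mathbf 1 .$$
When they disagree, use $|z_n|\le CL$ and Lemma 5(c). Since $F^\circ\ge0$ and $y^\circ\cdot z_n^*\ge0$, the two required bounds hold with $\alpha+Cm$ and $\beta+Cm$. ∎

### A.6 Proof of Proposition 1

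Let $s=\ln T$. The proof of Lemma 1 uses only one horizon at a time, so it applies here. If the limit superior is not $+\infty$, then (2) and Lemma 1 give
$$\mathcal R(T)\ge\mathbb EF(N)=cs+\mathbb EF\big(Z+M(N)\big)\ge cs+\mathbb EF(W(s))-O(s^{1/4}).$$
By the central limit theorem, $\mathbb EF(W(s))/\sqrt s\to V$.

For the upper bound, pull every arm $\lceil s^{0.4}\rceil$ times. Compute $\ell,\tilde\Delta,\tilde b,\tilde\Pi$ as in the design step, with $\theta=s^{-0.1}$, and pull $\ell$ another $\lceil s^3\rceil$ times. Starting from $Q_0=0$, use the linear program of step 6 to cover the successive increments of
$$Q_1=\tfrac s2(I-\tilde\Pi)\tilde b,\qquad Q_2=(s-s^{0.9})(I-\tilde\Pi)\hat b_1,\qquad Q_3=s\hat b_2+s^{0.48}\mathbf 1 .$$
Coordinates are clipped to $[1,s^2]$, and $\hat b_r$ is computed from the counts $Q_r$ as in step 3. Apply test (5) once, with the counts $Q_3$. If it passes, commit to $\ell$, and otherwise run UCB1.

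As in the proof of Theorem 2, this algorithm is regular. Wrong commitments and the failure of $\mathcal G(\lceil s\rceil)$ contribute $O(1)$ to its regret.

On $\mathcal G(\lceil s\rceil)$, expansion (8) gives $Q_3=bs+W(s)+(1+o(1))s^{0.48}\mathbf 1$, so the test passes. Each increment is a positive multiple of $b+o(1)$, and $\Pi Q_1=\Pi Q_2=0$. By Lemma 4, the costs of the three increments add up to $F(Q_3)+O(1)=cs+F(W(s))+o(\sqrt s)$. ∎

### A.7 Proof of Theorem 3

(a) Apply Lemma 2 with $f(w)=-F(-w)$ and $\rho=0$. This gives $\mathcal Lg(z)=V-F(-z)\ge V$ for $z\ge0$, so $\Gamma\ge V$.

Conversely, let $g\in\mathcal H$. The function $g(z)-y^\circ\cdot z$ depends only on $\Pi z$. Hence $\mathcal Lg(w+l)=\mathcal Lg(w)+y^\circ\cdot l$ whenever $\Pi l=0$. By linear programming duality,
$$\min\{y^\circ\cdot l:\ \Pi l=0,\ w+l\ge0\}=F^+(-w).$$
Thus $\inf_{z\ge0}\mathcal Lg(z)\le\mathcal Lg(w)+F^+(-w)$ for every $w$. Average over $w=\sigma\xi$. Gaussian integration by parts gives $\mathbb E\mathcal Lg(\sigma\xi)=0$, so $\Gamma\le V^+$.

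If $Y^*$ is a point, then $V^+=0$. Otherwise $V>0$, because $\sigma_i>0$ on $\mathcal I$.

(b) If $Y^*=Y^+$, apply (a). Suppose now that $Y^*\ne Y^+$ and $\Gamma=V$. Take $\rho=1/2$, and extend the coupling of Lemma 3 to a stationary chain $(z_n,\xi_n)_{n\in\mathbb Z}$ in which each $\xi_n$ is independent of the past. Put
$$q_n=z_n-\rho z_{n-1}-\tau\sigma\xi_n,\qquad B_n=\sum_{j\ge0}\rho^j\tau\sigma\xi_{n-j},\qquad A_n=\sum_{j\ge0}\rho^jF^\circ(q_{n-j}).$$
Then $B_n$ has the law of $\sigma\xi$, and sublinearity gives $A_n\ge F^\circ(z_n-B_n)$.

Let $J_n=y^\circ\cdot z_n+A_n-F^\circ(-B_n)$. Since $F$ is nondecreasing, $J_n\ge F(z_n-B_n)-F(-B_n)\ge0$. By stationarity,
$$\mathbb EJ_n=\frac{\mathbb EF(q_n)}{1-\rho}-V\le\frac CL .$$

Because $y^\circ$ is in the relative interior of $Y^*$, there is $C_0$ such that $|(y-y^\circ)\cdot w|\le C_0F^\circ(w)$ for all $y\in Y^+$ and all $w$. From $y\cdot z_0\ge0$ we obtain $y^\circ\cdot z_0\ge-(y-y^\circ)\cdot B_0-C_0A_0$. Maximizing over $y\in Y^+$ yields
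$$J_0\ge F^+(-B_0)-F(-B_0)-C_0A_0 .$$
Also $J_1\ge A_0/2-F^\circ(-B_1)$. Therefore
$$J_0+2C_0J_1\ge\big[F^+(-B_0)-F(-B_0)-2C_0F^\circ(-B_1)\big]^+ .$$

On the coordinates in $\mathcal I$, the pair $(B_0,B_1)$ is a nondegenerate Gaussian whose law does not depend on $L$. The function $F^+-F$ is positive somewhere, and $F^\circ(0)=0$. The right side thus has a positive expectation that does not depend on $L$. Letting $L\to\infty$ gives a contradiction.

(c) The formula for $V$ is immediate. Since $v\cdot b=0$, the vector $v$ has entries of both signs. Since $y^\circ\pm v\ge0$, we have $\kappa_\pm\ge0$. The left side of (7) increases continuously and strictly from $0$ to $\infty$ on $\gamma\ge0$, so the solution is unique.

Let $\nu=|\sigma v|$ and $x=v\cdot z/\nu$. The members of $\mathcal H$ are the functions with $\nabla g(z)=y^\circ-h(x)v$, where $h:\mathbb R\to[-1,1]$ is nondecreasing and has a bounded, uniformly continuous derivative. For these,
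$$\mathcal Lg(z)=y^\circ\cdot z+\nu\big(h'(x)-xh(x)\big).$$
For fixed $x$, the minimum of $y^\circ\cdot z$ over $z\ge0$ is $\nu(|x|+\kappa_+x^++\kappa_-x^-)$.

For $x\ge0$, put $H_\pm(x)=1\mp h(\pm x)\ge0$, so that $H_+(0)+H_-(0)=2$. With $\varphi$ the standard normal density,
$$\inf_{z\ge0}\mathcal Lg(z)=\nu\,\min_\pm\ \inf_{x\ge0}\Big\{\kappa_\pm x-\frac{(H_\pm\varphi)'(x)}{\varphi(x)}\Big\}.\tag{11}$$

Suppose that (11) equals $\nu\gamma'$ with $\gamma'>0$. Integrating over the interval on which $\kappa_\pm x<\gamma'$ gives
$$H_\pm(0)\varphi(0)\ge\int_0^\infty(\gamma'-\kappa_\pm x)^+\varphi(x)\,dx .$$
Adding the two inequalities and comparing with (7) gives $\gamma'\le\gamma$.

To attain $\gamma$, take
$$H_\pm(x)=\int_0^\infty\big(\gamma-\kappa_\pm(x+r)\big)^+e^{-xr-r^2/2}\,dr .$$
These functions are nonnegative, nonincreasing and $C^1$, and their derivatives vanish at infinity. They satisfy $(H_\pm\varphi)'=-(\gamma-\kappa_\pm x)^+\varphi$, so $H_\pm'(0)=-\gamma$. By (7), $H_+(0)+H_-(0)=2$. They therefore define an admissible $h$. For this $h$, the expression in braces in (11) is $\max(\gamma,\kappa_\pm x)$, whose infimum is $\gamma$. ∎
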